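# A SHORT PROOF OF THE ZHAO–KOČVARA CONVERGENCE THEOREM FOR REWEIGHTED ℓ₁-MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Kočvara introduced a reweighted ℓ₁-method whose weights are computed in dual space. Their convergence theorem assumes a fixed set of admissible weights that contains a normalized weight whose unique minimizer is a sparsest solution. It states that, for a small merit parameter and a small tolerance, the method returns a sparsest solution if the weight budget equals one, or if the budget is larger and the iterate satisfies a componentwise inequality. We give a short proof under the same hypotheses. Strict complementarity and the perturbation theory of linear programs are replaced by the finiteness of sign patterns and one weak-duality estimate. Both cases are treated at once, and neither concavity nor differentiability of the merit function is used. As in the original proof, the tolerance depends on the merit parameter. An example shows that this dependence cannot be removed for the class of merit functions in the theorem.

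**Key words.** ℓ₀-minimization, sparsest solution, reweighted ℓ₁-method, merit function, duality

## 1. Introduction

Many problems in signal processing and statistics, and compressed sensing in particular [2], ask for a solution of a linear system with as few nonzero entries as possible:

$$\min\{\|x\|_0 : Ax=b\}. \tag{1.1}$$

Here $A\in\mathbb R^{m\times n}$ has rank $m<n$, and $b\neq0$. A common approach is to minimize a sequence of weighted ℓ₁-norms, reading each weight off the previous iterate (see Candès, Wakin, and Boyd [1] and Zhao and Li [12]).

Zhao and Kočvara [11] choose the weight differently. They solve a convex program that rewards a dense slack vector in the dual of the weighted problem. This idea was developed for polyhedral sets by Zhao and Luo [13] and for constraints involving a Euclidean norm by Xu and Zhao [9]; see also the monograph [10]. These developments, like the original one, rest on strict complementarity.

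The main result of [11] is its Theorem 4.6, and the only proof of it known to us is the original one. That proof draws a dense reference slack from the strict complementarity theorem [5]. It then uses the perturbation theorem of Mangasarian and Meyer [7] to show that the dual objective at a late iterate is exactly one. A case distinction and a rescaling lemma turn this iterate into an exact dual optimum, after which complementary slackness and a count of nonzero entries finish the argument.

In this paper, we show that exact dual optimality is not needed. Weighted ℓ₁-minimizers can be represented, with their supports, by a single finite set. On that set, a sufficiently small duality gap already forces sparsity. The same finite set produces the reference slack. The only result we import is linear programming duality.

The comparison with a dense slack and the count of nonzero entries are ideas of [11]. That ℓ₁-optimality depends only on signs is well known [4, 6]. Our bound on the dual objective is the usual comparison estimate for regularized problems; see [3] for the theory of exact and inexact regularization. What is new is the combination of these facts, which removes the perturbation theorem, the appeal to strict complementarity, the rescaling, and the case distinction.

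One point in the statement needs care. The wording of [11, Theorem 4.6] introduces the tolerance $\alpha^*$ before the merit parameter $\varepsilon$ is fixed, whereas its proof chooses $\alpha^*$ afterward. We prove the theorem in the order of that proof. Example 4.1 shows that the other order gives a false statement.

Section 2 recalls the method. Section 3 contains the complete proof, and section 4 gives three examples on which the proof does not depend.

*Notation.* Absolute values and inequalities of vectors are taken entrywise, $e$ is the all-ones vector, and $\|x\|_0$ is the size of the support of $x$. We write $P=\{x:Ax=b\}$ and let $r$ be the optimal value of (1.1). For $w\ge0$, we put

$$\gamma(w)=\min\{w^T|x| : x\in P\}$$

and call any point attaining this minimum a *$w$-minimizer*.

## 2. Dual density and the algorithm

The duality theorem of linear programming [8, section 7.4] states in our setting that, for every $w\ge0$, a $w$-minimizer exists and

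$$\gamma(w)=\max\{b^Ty : |A^Ty|\le w\}, \tag{2.1}$$

with the maximum attained. In slack form, the dual constraints are

$$A^Ty=u-v,\qquad s=w-u-v,\qquad (s,u,v)\ge0. \tag{2.2}$$

The method is motivated by the following fact [11, Theorem 2.7]. We do not use it later, but its proof shows the counting idea in the simplest form.

**Proposition 2.1.** *If $(w,y,s,u,v)$ maximizes $\|s\|_0$ subject to (2.2), $w\ge0$, and $b^Ty=\gamma(w)$, then every $w$-minimizer is a sparsest solution.*

*Proof.* One feasible point has $y=0$ and $u=v=0$, with $w=s$ the indicator vector of the zero entries of a sparsest solution. So a maximizer has $\|s\|_0\ge n-r$. For a $w$-minimizer $x$, we have $\gamma(w)=(u-v)^Tx\le(u+v)^T|x|=\gamma(w)-s^T|x|$. Hence $s$ and $x$ have disjoint supports, and $\|x\|_0\le r$. □

To obtain a convex problem, $\|s\|_0$ is replaced by a merit function from the following class [11, Definition 3.2].

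**Definition 2.2.** *The class $\mathcal M$ consists of the families $\Phi_\varepsilon$ with these properties:*

- *(a) $\Phi_\varepsilon(s)\to\|s\|_0$ as $\varepsilon\to0$, for each $s\ge0$.*
- *(b) $\Phi_\varepsilon$ is concave and continuously differentiable on an open set containing $\mathbb R^n_+$.*
- *(c) For any $0<c_1<c_2$, there is $\varepsilon^*>0$ such that $\Phi_\varepsilon(s')-\Phi_\varepsilon(s)\ge1/2$ whenever $0<\varepsilon\le\varepsilon^*$, $s,s'\in[0,c_2]^n$, $\|s\|_0<\|s'\|_0$, and all nonzero entries of $s'$ are at least $c_1$.*

Fix a point $x^0\in P$, a budget $\vartheta>0$, and a bound $\Gamma>0$. The set of admissible weights is

$$\Omega=\{w\ge0 : |x^0|^Tw\le\vartheta,\ w\le\Gamma e\}.$$

For $\alpha>0$, the weight is found by solving

$$\max_{(w,y,s,u,v)}\{\alpha\Phi_\varepsilon(s)+b^Ty \;:\; \text{(2.2) holds},\ b^Ty\le1,\ w\in\Omega\}. \tag{2.3}$$

The feasible set does not depend on $\alpha$ or $\varepsilon$. It contains the origin and is compact, since $0\le s,u,v\le w\le\Gamma e$ and $A^T$ is injective. The convergence theorem concerns Algorithm 3.1 of [11] with the update rule (4.1) of that paper, which is the following procedure.

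**Algorithm 2.3.** Choose $\alpha_0,\tau,\varepsilon\in(0,1)$ and a tolerance $\alpha^*\in(0,\alpha_0)$. Set $k=0$.

- *Step 1.* Stop if $\alpha_k\le\alpha^*$. Otherwise take any solution $(w^{k+1},y^{k+1},s^{k+1},u^{k+1},v^{k+1})$ of (2.3) with $\alpha=\alpha_k$.
- *Step 2.* Take any $w^{k+1}$-minimizer $x^{k+1}$.
- *Step 3.* Set $\alpha_{k+1}=\tau\alpha_k$, increase $k$ by one, and go to Step 1.

The last iterate has index $k_0=\lceil\log(\alpha^*/\alpha_0)/\log\tau\rceil$. Iterates with $k>k_0$ are those obtained by ignoring the stopping test.

## 3. Convergence analysis

We work under Assumption 4.5 of [11], written out as follows.

**Assumption 3.1.** *There are a sparsest solution $x^*$ and a weight $w^*\in\Omega$ such that $x^*$ is the only $w^*$-minimizer and $\gamma(w^*)=1$.*

Two lemmas precede the theorem. The first provides the finite set.

**Lemma 3.2.** *There is a finite set $X\subset P$ such that, for every $w\ge0$ and every $w$-minimizer $x$, some $w$-minimizer in $X$ has the same support as $x$.*

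*Proof.* Form $X$ by choosing one point of $P$ for each sign pattern in $\{-1,0,1\}^n$ that occurs in $P$. Let $x$ be a $w$-minimizer, and let $x'\in X$ have the same sign pattern. The function $t\mapsto w^T|x+t(x'-x)|$ is affine on an open interval containing $[0,1]$ and is minimal at $t=0$. It is therefore constant on that interval, so $x'$ is a $w$-minimizer. □

The second provides the reference slack.

**Lemma 3.3.** *Under Assumption 3.1, problem (2.3) has a feasible point $(\bar w,\bar y,\bar s,\bar u,\bar v)$ such that $b^T\bar y=1$ and $\bar s$ has exactly $n-r$ nonzero entries, all equal to some $\eta\in(0,\Gamma)$.*

*Proof.* Let $h\in\{0,1\}^n$ indicate the zero entries of $x^*$, and put $q_i=h_iw_i^*$. We have $q^T|x^*|=0$, and $(w^*)^T|x|>1$ at the finitely many points of $X\setminus\{x^*\}$. Hence, for some $\delta\in(0,1)$, the weight $\hat w=w^*-\delta q\ge0$ satisfies $\hat w^T|x|\ge1=\hat w^T|x^*|$ for all $x\in X$. Since $X$ contains a $\hat w$-minimizer, $\gamma(\hat w)=1$. By (2.1), there is $\bar y$ with $|A^T\bar y|\le\hat w$ and $b^T\bar y=1$. Then

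$$\bar s=\eta h,\qquad \bar w=\hat w+\eta h,\qquad \bar u=\tfrac12(\hat w+A^T\bar y),\qquad \bar v=\tfrac12(\hat w-A^T\bar y)$$

satisfy (2.2) for every $\eta>0$. Moreover, $\bar w\in\Omega$ provided that

$$\eta\le\delta\Gamma\qquad\text{and}\qquad \eta\,h^T|x^0|\le\delta\,q^T|x^0|. \tag{3.1}$$

If $q^T|x^0|>0$, then (3.1) holds for small $\eta$. If $q^T|x^0|=0$, then the zero entries of $x^*$ contribute nothing to $(w^*)^T|x^*+t(x^0-x^*)|$. This function of $t$ is thus affine near its minimum point $t=0$, hence constant there. Uniqueness of $x^*$ gives $x^0=x^*$, so $h^T|x^0|=0$, and (3.1) again holds for small $\eta$. □

We can now prove the theorem of Zhao and Kočvara. The inequality in part (ii) is theirs, with the denominator cleared.

**Theorem 3.4.** *Let $\Phi_\varepsilon\in\mathcal M$, and let Assumption 3.1 hold. There is $\varepsilon^*\in(0,1)$ such that, for each fixed $\varepsilon\in(0,\varepsilon^*]$ and every sufficiently small tolerance $\alpha^*$ (depending on $\varepsilon$), the iterates of Algorithm 2.3 with $k\ge k_0$ have the following properties:*

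- *(i) If $\vartheta=1$, then $x^k$ is a sparsest solution of $Ax=b$.*
- *(ii) If $\vartheta>1$ and $\gamma(w^k)\,|u^k-v^k|\le u^k+v^k$, then $x^k$ is a sparsest solution of $Ax=b$.*

*Proof.* Take $\bar s$ and $\eta$ from Lemma 3.3, and take $\varepsilon^*<1$ from Definition 2.2(c) with $c_1=\eta$ and $c_2=\Gamma$. Fix $\varepsilon\in(0,\varepsilon^*]$ and consider the compact set

$$K=\{s\in[0,\Gamma]^n : \Phi_\varepsilon(s)\ge\Phi_\varepsilon(\bar s)\}.$$

By (c), every $s\in K$ has $\|s\|_0\ge n-r$, so $s^T|x|>0$ whenever $\|x\|_0>r$. Since $K$ is compact and $X$ is finite, there are constants $C,\rho>0$ such that, for all $s\in K$,

$$\Phi_\varepsilon(s)-\Phi_\varepsilon(\bar s)\le C,\qquad\text{and}\qquad s^T|x|\ge\rho\ \text{ for all } x\in X \text{ with } \|x\|_0>r. \tag{3.2}$$

Let $\alpha^*<\min\{\alpha_0,\ \tau\rho/(\vartheta C)\}$ and $k\ge k_0$. The $k$th iterate, written $(w,y,s,u,v)$, solves (2.3) with $\alpha=\alpha_{k-1}\le\alpha^*/\tau<\rho/(\vartheta C)$. Comparing it with the point of Lemma 3.3 gives

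$$0\le1-b^Ty\le\alpha\big(\Phi_\varepsilon(s)-\Phi_\varepsilon(\bar s)\big).$$

Therefore $s\in K$ and $1-b^Ty\le\alpha C$.

Put $\gamma=\gamma(w)$, so that $0\le\gamma\le w^T|x^0|\le\vartheta$. The inequality $\gamma|u-v|\le u+v$ is assumed in (ii), and it is automatic in (i) because there $\gamma\le1$. By Lemma 3.2, there is a $w$-minimizer $x\in X$ with the same support as $x^k$. Then

$$\gamma\,b^Ty=\gamma\,(u-v)^Tx\le(u+v)^T|x|=\gamma-s^T|x|,$$

and consequently

$$s^T|x|\le\gamma\,(1-b^Ty)\le\vartheta\alpha C<\rho.$$

By (3.2), $\|x^k\|_0=\|x\|_0\le r$. □

*Remark 3.1.* The proof uses only property (c) and the continuity of $\Phi_\varepsilon$ on $\mathbb R^n_+$. The theorem therefore holds for every family with these two properties. One such family outside $\mathcal M$ is $\Phi_\varepsilon(s)=\sum_i s_i^\varepsilon$. Indeed, if $p=\|s'\|_0$, the difference in (c) is at least $pc_1^\varepsilon-(p-1)c_2^\varepsilon$, which tends to $1$ as $\varepsilon\to0$ for each $p\in\{1,\dots,n\}$.

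*Remark 3.2.* The theorem, here as in [11], is conditional. Part (ii) does not assert that its inequality is ever satisfied. In part (i), Assumption 3.1 gives $(w^*)^T|x^0|\le1=\gamma(w^*)$, and so it forces $x^0=x^*$.

## 4. Examples

All three examples use the data

$$A=\begin{pmatrix}1&3&0\\1&0&3\end{pmatrix},\qquad b=\begin{pmatrix}1\\1\end{pmatrix},\qquad x^0=x^*=(1,0,0)^T,\qquad \vartheta=1,\qquad \Gamma=4.$$

The solutions of $Ax=b$ are the points $(1-3t,t,t)^T$, and $x^*$ is the only sparsest one. Assumption 3.1 holds with $w^*=(1,0,4)^T$, because $|1-3t|+4|t|\ge1+|t|$. Since $b$ is the first column of $A$, every feasible point of (2.3) satisfies

$$b^Ty=u_1-v_1\le w_1-s_1\le1-s_1. \tag{4.1}$$

**Example 4.1** (the tolerance must depend on $\varepsilon$). Let

$$\varphi(t)=1-\big(\max\{1-t,0\}\big)^2,\qquad \Phi_\varepsilon(s)=\sum_{i=1}^3\varphi(s_i/\varepsilon).$$

The function $\varphi$ is concave and continuously differentiable, with $\varphi\le1$, $\varphi(0)=0$, and $\varphi=1$ on $[1,\infty)$. Hence $\Phi_\varepsilon\in\mathcal M$, with $\varepsilon^*=c_1$ in (c).

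Fix $\alpha\in(0,1)$ and let $0<\varepsilon<2\alpha/3$. By (4.1), the objective of (2.3) is at most

$$2\alpha+\alpha\varphi(s_1/\varepsilon)+1-s_1.$$

This concave function of $s_1$ is largest at $\sigma=\varepsilon-\varepsilon^2/(2\alpha)$, which lies in $(2\varepsilon/3,\varepsilon)$. The resulting bound is attained by

$$y=\tfrac{1-\sigma}{2}(1,1)^T,\qquad u=A^Ty,\qquad v=0,\qquad s=(\sigma,\varepsilon,\varepsilon)^T,\qquad w=u+s.$$

Here $w=(1,\omega,\omega)^T$ with $\omega=\tfrac32(1-\sigma)+\varepsilon<\tfrac32$. The point is thus feasible, and it solves (2.3). Since $2\omega<3$, the cost $|1-3t|+2\omega|t|$ is minimized only at $t=1/3$. Step 2 then returns $(0,\tfrac13,\tfrac13)^T$, which is not sparsest.

Given any tolerance $\alpha^*$ and any index $k\ge k_0$, apply this with $\alpha=\alpha_{k-1}$. For every sufficiently small $\varepsilon$, there is a run of the algorithm in which $x^k$ is not sparsest. So no single tolerance serves all $\varepsilon\in(0,\varepsilon^*]$.

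**Example 4.2** (weights with zero entries). For $w^*=(1,0,4)^T$, the constraints (2.2) force $s_2=0$, although $x_2^*=0$. Thus no dual slack is strictly complementary to $|x^*|$. The set $\Upsilon(w^*,x^*)$, from which the proof in [11] takes its reference slack, is empty for this weight. Zero weights are allowed by Assumption 3.1, and Lemma 3.3 covers them by moving from $w^*$ to $\bar w$. The corresponding strict complementarity result in [9] is stated for positive weights.

**Example 4.3** (the dual objective need not reach one). Let $\Phi_\varepsilon(s)=\sum_i s_i^\varepsilon$ with $0<\varepsilon<1$. By (4.1), a feasible point with $b^Ty=1$ has $s_1=0$ and $w_1=1$. Keep $w$, multiply $(y,u,v)$ by $1-t$, and recompute $s$ from (2.2). Then $s_1$ becomes $t$, and no entry of $s$ decreases. The objective increases by at least $\alpha t^\varepsilon-t$, which is positive for small $t>0$.

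Hence no solution of (2.3) has $b^Ty=1$, however small $\alpha>0$ is. The exactness that [11] obtains from the perturbation theorem fails for this merit function, while the conclusion of Theorem 3.4 holds by Remark 3.1.

## 5. Conclusions

Under its original hypotheses, the convergence theorem of Zhao and Kočvara follows from linear programming duality and the finiteness of sign patterns. The central estimate is $s^T|x|\le\gamma(w)(1-b^Ty)$, which covers both parts of the theorem and requires only that $b^Ty$ be close to one. The argument applies to every continuous merit function with property (c). The tolerance is chosen after the merit parameter, and for the class $\mathcal M$ this order is necessary.
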